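# Episodic Memory without Double Counting: A Cube-Root Law for Product-Weighted Reservoirs

Claude

*Autonomous unpublished manuscript*

## Abstract

The episodic memory of Young, Sutton and Yang holds $n$ past observations, chosen with probability proportional to the product of their weights. It treats each visit to a state as a new item. We ask how large the memory must be if its contents are to depend only on *which* states were visited, and not on the order or number of visits. For $n=1$, or for equal weights, hashing achieves this with $n$ slots. We show that for $N$ states with general weights and $2\le n\le N/2$, an exact sample requires
$$\Theta\!\left(\frac{n^{2/3}N^{1/3}}{\log (N/n)}\right)$$
slots. The lower bound needs only two distinct weight values. The matching upper bound holds for all weights and uses three priority queues. If the number of slots may be drawn at random before the episode, $O(n)$ slots suffice in expectation.

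---

Young, Sutton and Yang (2018) give a reinforcement learning agent a memory of $n$ observations, in which each $n$-subset has probability proportional to a product of learned weights. They choose this distribution because its gradient can be estimated from the stored items alone. They maintain it exactly with $n$ slots and $O(n)$ auxiliary numbers.

The items in their reservoir are time steps. A state visited ten times is offered ten times and may fill several slots. This happens in their secret informant problem, where any action other than moving forward leaves the agent at the same point of a chain. The number of repeats depends on the policy, which in turn depends on the memory. They point out that feedback of this kind is not covered by their analysis.

For key-based reservoirs there is a standard remedy, which is to compute each key from a hash of the state. The contents then become a function of a random seed and the set of visited states. Repeats have no effect, and the memories of agents with overlapping experience can be merged. Feedback also does no harm at a moment when the visited set is fixed by the environment, such as arrival at the end of the chain.

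In this work we ask whether the product distribution has such an implementation. We find that it does, but that the number of slots must grow with the state space, even when only two states are to be recalled. We determine this number up to a constant factor.

## 1 Related Work

The product distribution is known in statistics as rejective or conditional Poisson sampling (Hájek, 1964; Chen et al., 1994). Grafström and Matei (2015) coordinate such samples through permanent random numbers. Cesari and Colomboni (2026), analysing a scheme of Anari, Haqi and Ma, show that a common seed can keep them close when their inclusion probabilities are close. These procedures have access to the whole population and do not address storage.

Summaries that ignore order and duplicates were formalized by Nath et al. (2004). The usual weighted example keeps the smallest random keys (Efraimidis and Spirakis, 2006). Pettie and Wang (2024) give exact samplers of this kind for a large class of weight functions, using $O(n)$ words for $n$ samples. Their samples are drawn independently or one after another without replacement, and so have a different law from ours. See also Jayaram et al. (2022), who show that exactness is expensive in streams with deletions. Our streams have no deletions.

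The closest precedent for our lower bound is a positivity obstruction. Random rankings give choice probabilities with nonnegative Möbius coefficients (Block and Marschak, 1960). Scott and Sokal (2014) show that the reciprocal of the second elementary symmetric polynomial is not completely monotone in five or more variables. Failure of positivity does not exclude a memory with a few spare slots, so we instead determine how large the signed coefficients must be. We know of no earlier bounds for the problem considered here.

## 2 Architecture

Let $V$ be a set of $N$ states with weights $w_i>0$, fixed during the episode. Let $T\subseteq V$ be the set of states visited so far. For $|T|\ge n$ the desired distribution on $n$-subsets $S\subseteq T$ is
$$P_T(S)=\frac{\prod_{i\in S}w_i}{e_n(T)},\qquad e_n(T)=\sum_{S'\in\binom Tn}\prod_{i\in S'}w_i. \tag{1}$$

A **set reservoir with $m$ slots** draws a random seed before the episode. Given the seed, its contents are a function $M(T)$ such that:

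1. $M(T)\subseteq T$ and $|M(T)|\le m$.
2. $M(T\cup\{i\})$ is determined by $M(T)$ and $i$.

A *read* uses $M(T)$, the seed and fresh randomness to return an $n$-subset of $M(T)$. The reservoir is *exact* if the read has law $P_T$ for every fixed $T$ with $|T|\ge n$.

The reservoir may depend on the weights. As with an ideal hash function, we do not charge for the seed, and we do not restrict computation. Throughout we write
$$\Phi=n^{2/3}N^{1/3}.$$

## 3 Algorithm

### 3.1 One-State Memory Case

Let the seed give each state $i$ an independent Poisson process of rate $w_i$, and call the time of its first point the *key* of $i$. The visited state with the smallest key has law (1) for $n=1$, so one slot suffices.

Keeping the $n$ smallest keys gives (1) for equal weights, but not in general. We will use the keys to generate proposals and then correct their law.

### 3.2 Multiple-State Memory Case

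Fix an integer $\lambda\ge32n$ and put $\delta=8n/\lambda\le1/4$. Order $V$ by decreasing weight, with ties broken in a fixed way. We store the first $9\lambda$ states of $T$. If there are fewer, we hold all of $T$ and sample (1) directly.

Otherwise call the stored set $B$ and its last state $\beta$. Let $W_\beta$ be the set of states of $V$ after $\beta$, and let $A=T\setminus B=T\cap W_\beta$. We rescale the weights, and time in the Poisson processes, so that $w_\beta=1$. Weights are then at least $1$ on $B$ and at most $1$ on $W_\beta$.

A *word* is a sequence $y\in(A\cup\{*\})^n$ in which no state occurs twice. The blank $*$ stands for a member of $B$.

**Lemma 1.** *There are numbers $c_1,\dots,c_n\ge\lambda+n$, depending only on $B$, with the following property. Draw a word with probability proportional to*
$$\prod_{l:\,y_l=*}c_l\prod_{l:\,y_l\ne*}w_{y_l}. \tag{2}$$
*If it contains $j$ states, add a product-weighted sample of size $n-j$ from $B$. The resulting set has law $P_T$.*

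*Proof.* See appendix A. ∎

It remains to sample (2). For $R\subseteq A$ with $|R|\le n$, define the proposal
$$q_{l,R}(*)=\frac{c_l}{D_{l,R}},\qquad q_{l,R}(i)=\frac{w_i}{D_{l,R}}\quad(i\in A\setminus R),\qquad D_{l,R}=c_l+\sum_{i\in A\setminus R}w_i .$$
A *draw* is a sample from one of these proposals. We set $w_*=0$ and $0^0=1$.

We use two kinds of *factor*:
$$\frac{\lambda}{D_{l,R}}\qquad\text{and}\qquad\frac{\sum_{i\in A\setminus R}w_i^{1+j}}{D_{l,R}}\quad(j\ge1).$$
We call $j$ the degree of the second kind. A single draw $x$ gives an unbiased estimate in $[0,1]$ of either factor, namely $(\lambda/c_l)\mathbf 1[x=*]$ or $w_x^j$.

A *monomial of order $k$* is a product of $k$ factors of the first kind and some factors of the second kind with total degree at most $k$. It has an unbiased estimate in $[0,1]$ using at most $2k$ draws.

**Lemma 2.** *Under (2), condition on $y_1,\dots,y_{l-1}$, and let $R$ be the set of states among them. Then $y_l$ has law*
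$$q_{l,R}(x)\Big(1+\sum_{k\ge1}f_{l,k}(x)\Big).$$
*Each $f_{l,k}$ has mean zero under $q_{l,R}$. It is a finite sum of terms $a\,w_x^s\mu$, where $s\ge0$, the monomial $\mu$ has order $k$ and excluded set $R$ in all its factors, and $\sum|a|\le\delta^k$. The list of terms does not depend on $A$.*

*Proof.* See appendix B. ∎

We apply these corrections by a *two-sample rule*. Let $x,x'$ be independent with law $q$, and let $\Delta\in[-1,1]$ satisfy $E[\Delta\mid x,x']=g(x)-g(x')$. Keep $x$ with probability $(1+\Delta)/2$, and otherwise keep $x'$. Adding the two ways to obtain an outcome $z$ shows that the result has law
$$q(z)\big(1+g(z)-E_qg\big). \tag{3}$$

Let the seed also contain independent integers $\mathbf k=(k_1,\dots,k_n)$. Each equals $k\ge1$ with probability $\delta^k$, and equals $0$ with the remaining probability $\rho_0\ge2/3$. Write $|\mathbf k|=\sum_l k_l$.

> **Algorithm 1: reading a word.** For $l=1,\dots,n$, let $R$ be the set of states among $y_1,\dots,y_{l-1}$.
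>
> 1. If $k_l=0$, draw $y_l$ from $q_{l,R}$ and go to the next position.
> 2. Otherwise draw $x,x'$ from $q_{l,R}$.
> 3. Select a term $a\,w_x^s\mu$ of $f_{l,k_l}$ with probability $|a|/\delta^{k_l}$. Form an estimate $\tilde\mu$ from new draws and set $\Delta=\operatorname{sign}(a)(w_x^s-w_{x'}^s)\tilde\mu$. If no term is selected, set $\Delta=0$.
> 4. Choose $y_l$ from $x,x'$ by the two-sample rule.

By (3), a step with $k_l=k\ge1$ has law $q_{l,R}(1+\delta^{-k}f_{l,k})$. Averaging over $k_l$ gives the law in lemma 2. Thus algorithm 1 samples (2) exactly, using at most $2n+2|\mathbf k|$ draws.

### 3.3 Reservoir Sampling Procedure

We obtain the draws from stored keys. The idea of recovering independent samples from a bottom-$k$ sketch appears in Cohen and Kaplan (2007).

**Lemma 3.** *The $d$ states of $A$ with smallest keys (all of $A$ if it has fewer) suffice to generate $d$ draws, each with the required law given the past. The proposals may be chosen adaptively, provided each excluded set $R$ consists of states returned by earlier draws.*

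*Proof.* Start from the time at which the preceding draw ended, and start a fresh exponential clock of rate $c_l$. Return $*$ if it rings before any Poisson point of a state in $A\setminus R$. Otherwise return the state with the first such point. By the strong Markov property this has conditional law $q_{l,R}$.

Points that are skipped belong to states already seen, so each draw reveals at most one new state. During $d$ draws, therefore, only the $d$ states with smallest keys can have points. Deleting the others changes nothing. ∎

The reservoir consists of two priority queues. One holds the $9\lambda$ heaviest states of $T$. The other holds the $9\lambda+d$ states of $T$ with smallest keys, and these include the states needed by lemma 3.

Each queue for $T\cup\{i\}$ can be recomputed from $i$ and the union of the queues for $T$. Their union is therefore a set reservoir.

**Theorem 1.** *For all weights there is an exact set reservoir whose number of slots $m$ is determined by the seed and satisfies*
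$$P(m>580n+2x)\le2^{-x}\qquad(x\ge0).$$
*There is also a set reservoir with a fixed number $O(n+\log(1/\varepsilon))$ of slots whose read is within total variation distance $\varepsilon$ of $P_T$ for every $T$.*

*Proof.* Take $\lambda=32n$ and $d=2n+2|\mathbf k|$, so that $m=578n+2|\mathbf k|$. Since $E\,2^{k_l}\le2$, Markov's inequality gives $P(|\mathbf k|>n+x)\le2^{-x}$. For the second claim, take $x=\log_2(1/\varepsilon)$ and replace $\mathbf k$ by zero on this event. ∎

### 3.4 Fixed Number of Slots

To be exact with a fixed capacity, we must reproduce the effect of the runs with $|\mathbf k|>\lambda$ without performing them.

Every function $F$ on the subsets of a finite set $W$ has a unique Möbius expansion
$$F(A)=\sum_{U\subseteq W}\widehat F(U)\,\mathbf 1[A\subseteq U].$$
We put $\|F\|=\sum_U|\widehat F(U)|$. This norm is submultiplicative, and it does not increase when some states are fixed to be present or absent. Also $\|\mathbf 1[i\in A]\|=2$.

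If the seed chooses $U$ with probability $|\widehat F(U)|/\|F\|$, the single bit $\mathbf 1[A\subseteq U]$ gives an unbiased estimate of $F(A)$ bounded by $\|F\|$. We use such a bit for the part of a monomial that we cannot afford to estimate by draws.

Let $Q$ be the law of algorithm 1 when $\mathbf k=0$. The probability that the algorithm has $|\mathbf k|>\lambda$ and outputs $y$ is $Q(y)G(y)$, where
$$G(y)=\sum_{|\mathbf k|>\lambda}\ \prod_{l:\,k_l=0}\rho_0\prod_{l:\,k_l\ge1}\big(\delta^{k_l}+f_{l,k_l}(y_l)\big). \tag{4}$$

**Lemma 4.** *Let $N\ge2n$ and $\lambda=\lceil C\Phi/\log(N/n)\rceil$, where $C$ is a sufficiently large absolute constant. There is a random pair $(\beta^*,U)$, whose law does not depend on $T$, with the following property. Given $B$, a word $y$, this pair, and the bit $\mathbf 1[T\cap W_{\beta^*}\subseteq U]$, one can form an unbiased estimate $\tilde G(y)$ of $G(y)$ with*
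$$|\tilde G(y)|\le2^{-n-1}.$$
*It uses at most $\lambda$ draws, which exclude only states of $y$.*

*Proof.* See appendix C. ∎

**Theorem 2.** *For $N\ge2n$ and all positive weights there is an exact set reservoir with $O(\Phi/\log(N/n))$ slots. The implied constant is absolute.*

*Proof.* Take $\lambda$ from lemma 4 and $d=2n+2\lambda$. Add the pair $(\beta^*,U)$ to the seed, independently of the rest. Add a third queue, with one slot, holding the first visited state of $W_{\beta^*}\setminus U$ in the fixed order of $V$. It supplies the required bit. The total is at most $21\lambda+1$ slots.

If $1\le|\mathbf k|\le\lambda$, run algorithm 1. The remaining event has probability
$$\rho=\rho_0^n+E_QG\ge2^{-n}.$$
On that event, generate two independent words $y,y'$ from $Q$. Apply the two-sample rule with $\Delta=(\tilde G(y)-\tilde G(y'))/\rho\in[-1,1]$. This takes at most $d$ draws.

By (3), the contribution of this event to the probability of a word $y$ is
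$$\rho\,Q(y)\Big(1+\frac{G(y)-E_QG}{\rho}\Big)=Q(y)\big(\rho_0^n+G(y)\big).$$
This equals its contribution in algorithm 1, so the output law is unchanged. ∎

## 4 Lower Bound and Results

We now show that theorem 2 cannot be improved. We also consider *$s$-bit set memories*. These replace $M(T)$ by an arbitrary $s$-bit string $\sigma(T)$ satisfying condition 2, from which the read may decode any states it likes.

**Theorem 3.** *For each $\omega\in(0,1)$ there is $c_\omega>0$ such that the following holds for $2\le n\le N/2$. Suppose at least $N/3$ states have weight $1$ and at least $N/3$ have weight $\omega$. Then every exact set reservoir has*
$$m\ge c_\omega\,\Phi/\log(N/n).$$
*The same bound holds for $s$ in every exact $s$-bit set memory.*

*Proof.* See appendix D. ∎

**Corollary 3.1.** *For $2\le n\le N/2$, the least number of slots that permits an exact set reservoir for every weight vector is $\Theta\big(n^{2/3}N^{1/3}/\log(N/n)\big)$.*

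*Proof.* Combine theorem 2 with theorem 3 for $\omega=1/2$. ∎

In particular, for the weights of theorem 3 and large $N/n$, no joint distribution of keys makes the $n$ smallest keys of every set follow (1).

The origin of the exponent is easiest to see for $n=2$. With $z_1$ visited states of weight $1$ and $z_2$ of weight $\omega$,
$$2e_2=(z_1+\omega z_2)^2-(z_1+\omega^2z_2).$$
This polynomial has complex zeros whose coordinates have real part $\kappa$ and size of order $\kappa^2$. Appendix D shows that such a zero forces $\|1/e_2\|$ to be exponential in $\kappa$, as long as $|z_i|^2$ is at most a small multiple of $\kappa N$. This allows $\kappa$ to be of order $N^{1/3}$. Probabilities produced by $m$ slots, however, have norm at most $N^{O(m)}$.

## 5 Conclusion

We have determined the cost of making a product-weighted episodic memory independent of order and repetition. Recalling one state takes one slot, while recalling two takes order $N^{1/3}/\log N$. The cost comes from requiring exactness and a fixed capacity together. By theorem 1, relaxing either requirement removes the dependence on $N$.

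Our bounds concern storage, and we make no claim about the running time of the fixed-capacity construction. We also leave open the case in which the contents may depend on the order of visits and only the law of the read must not.

## A Proof of Lemma 1

Consider the monic polynomial
$$\prod_{i\in B}\Big(1+w_i\frac{d}{dx}\Big)x^n=\sum_{j=0}^n\frac{n!}{j!}\,e_{n-j}(B)\,x^j. \tag{5}$$
We locate its roots by the barrier method of Batson et al. (2012).

Suppose $\chi$ is monic with real roots $r$, and write $\varphi=\chi'/\chi$. Suppose $x$ exceeds all the roots and $\varphi(x)=\sum_r(x-r)^{-1}\le1$. Then each $x-r\ge1$. Put $x'=x-1/3$ and $\psi=\sum_r(x'-r)^{-2}$. We have
$$\varphi(x')\le3/2,\qquad \varphi(x')-\varphi(x)\le\psi/3.$$

Let $w\ge1$. The polynomial $\chi+w\chi'$ is real-rooted, by Rolle's theorem applied to $e^{x/w}\chi$. It equals $\chi(1+w\varphi)$, so it is positive on $[x',\infty)$. Its logarithmic derivative at $x'$ is
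$$\varphi(x')-\frac{w\psi}{1+w\varphi(x')}\le\varphi(x')-\frac{2\psi}5\le1.$$
Thus the hypotheses hold again for the new polynomial at $x'$.

Start from $\chi=x^n$ at the point $n$ and apply this step $9\lambda$ times. It follows that (5) equals $\prod_l(x+c_l)$ with $c_l\ge3\lambda-n\ge\lambda+n$.

Comparing coefficients gives $j!\,e_{n-j}(c_1,\dots,c_n)=n!\,e_{n-j}(B)$. The words whose set of states is a given $j$-set $Y$ therefore have total weight
$$j!\,e_{n-j}(c_1,\dots,c_n)\prod_{i\in Y}w_i=n!\,e_{n-j}(B)\prod_{i\in Y}w_i.$$
This is proportional to the probability under (1) that $S\setminus B=Y$. Given that event, $S\cap B$ is a product-weighted sample of size $n-j$ from $B$. ∎

## B Proof of Lemma 2

We use a ratio recursion of the kind familiar for matchings (Heilmann and Lieb, 1972). Evaluating the resulting series by sampling its terms is a standard device for Bernoulli factories (see Nacu and Peres, 2005).

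Fix $R$, drop it from the subscripts, and put $A'=A\setminus R$. For a set $I$ of positions, let $Z_I(A')$ be the total weight of words on $I$ with states in $A'$. The probability that such a word uses the state $i$ is
$$\pi_I(i)=1-Z_I(A'\setminus\{i\})/Z_I(A').$$
Set $\pi_I(*)=0$, and for $l\notin I$ set $\bar\pi_{I,l}=E_{q_l}\pi_I$. Splitting on the letter at position $l$ gives
$$Z_{I\cup\{l\}}(A')=Z_I(A')\,D_l\,(1-\bar\pi_{I,l}).$$
That letter therefore has law
$$q_l(x)\,\frac{1-\pi_I(x)}{1-\bar\pi_{I,l}}. \tag{6}$$
Summing over the positions at which a state can occur gives $\pi_\emptyset=0$ and
$$\pi_I(x)=\frac1\lambda\sum_{l\in I}w_x\,\frac{\lambda}{D_l}\cdot\frac{1-\pi_{I\setminus\{l\}}(x)}{1-\bar\pi_{I\setminus\{l\},l}}. \tag{7}$$

Consider formal series of terms $a\,w_x^s\mu$ in which $s$ plus the total degree of $\mu$ equals the order $k$ of $\mu$. Define the *size* of a series as $\sum|a|\delta^{-k}$. This class is closed under products, and size is submultiplicative. Averaging under $q_l$ replaces $w_x^s$, for $s\ge1$, by a factor of degree $s$. It therefore preserves the class and the order, and does not increase size.

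We claim that $\pi_I$ has a series of size at most $1/5$ with no term of order zero. Use induction on $|I|$, expanding the denominators in (7) as geometric series. The size is at most
$$\frac{n}{\lambda\delta}\cdot\frac{1+1/5}{1-1/5}=\frac3{16}<\frac15.$$
All factors and all $w_x$ lie in $[0,1]$, so these series converge absolutely to the functions they represent. Each order has finitely many terms, and the construction does not depend on $A$.

Finally take $I=\{l+1,\dots,n\}$. Then (6) equals $q_l(1+f)$ with
$$f=\frac{\bar\pi_{I,l}-\pi_I}{1-\bar\pi_{I,l}},$$
which has size at most $1/2$. Let $f_{l,k}$ be its part of order $k$. Each order of the numerator has mean zero under $q_l$, and the denominator does not involve $x$. Hence $f_{l,k}$ has mean zero. ∎

## C Proof of Lemma 4

We first prove two estimates. Fix $\beta$ and put $W=W_\beta$, so that $0<w_i\le1$ on $W$. As functions of $A\subseteq W$, define
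$$L=\sum_{i\in A}w_i,\qquad p_j=\sum_{i\in A}w_i^{1+j}.$$

**Lemma 5.** *For $x>0$, integers $0\le r\le h$ with $h\ge1$, and $j_1,\dots,j_r\ge1$,*
$$\big\|e^{-xL}p_{j_1}\cdots p_{j_r}\big\|\le e^{192h}\max\Big(\frac{2h}{x},\frac{\sqrt{hN}}{x^2}\Big)^r.$$

*Proof.* Since $\alpha^{\mathbf 1[i\in A]}=\alpha+(1-\alpha)\mathbf 1[i\notin A]$, for complex $\alpha_i$ we have
$$\Big\|\prod_{i\in A}\alpha_i\Big\|\le\prod_{i\in W}\big(|\alpha_i|+|1-\alpha_i|\big). \tag{8}$$
This gives $\|e^{-xL}\|\le1$, which settles $r=0$.

Let $\alpha=e^{-s+\zeta}$ with $s>0$ and $|\zeta|\le s/2$. Then $|\alpha|\le e^{-s/2}$ and $|1-\alpha|^2\le(1-|\alpha|)^2+|\alpha||\zeta|^2$. Using $e^u-1\ge u^4/24$, we obtain
$$|\alpha|+|1-\alpha|\le1+\frac{|\alpha||\zeta|^2}{2(1-|\alpha|)}\le1+\frac{|\zeta|^2}{2(e^{s/2}-1)}\le1+\frac{192|\zeta|^2}{s^4}.$$

Put $\theta=\min(x/2,\,x^2\sqrt{h/N})$ and let $\xi_1,\dots,\xi_r$ be complex numbers of modulus $\theta/r$. Apply the last bound with $s=xw_i$ and $\zeta=\sum_t\xi_tw_i^{1+j_t}$, noting that $|\zeta|\le\theta w_i^2\le s/2$. By (8),
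$$\big\|e^{-xL+\sum_t\xi_tp_{j_t}}\big\|\le e^{192N\theta^2/x^4}\le e^{192h}.$$
Cauchy's formula bounds the norm of the coefficient of $\xi_1\cdots\xi_r$ by $(r/\theta)^re^{192h}$, which proves the lemma. ∎

For $A\supseteq R$, our two kinds of factor can be written as
$$\frac{\lambda}{c+L}\qquad\text{and}\qquad\frac{p_j}{c+L}-\frac b\lambda\cdot\frac{\lambda}{c+L}. \tag{9}$$
Here $c=c_l-\sum_{i\in R}w_i\ge\lambda$ and $0\le b=\sum_{i\in R}w_i^{1+j}\le\lambda$. We use (9) to define monomials on all subsets of $W$. Write $u_+=\max(u,0)$.

**Lemma 6.** *There is an absolute constant $C_0\ge1$ with the following property. For each $k\ge0$ there is a function $H_k$ on the subsets of $W$ such that $|\widehat\mu(U)|\le H_k(U)$ for every monomial $\mu$ of order $k$ with at most $(k-\lambda)_+$ factors of the second kind. The function $H_k$ does not depend on the constants $b,c$ in (9), and*
$$\sum_UH_k(U)\le C_0^k\max\Big(1,\frac{\lambda\sqrt N}{k^{3/2}}\Big)^{(k-\lambda)_+}.$$
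*For $k=0$ the right side is read as $1$.*

*Proof.* For $k=0$ take $H_0(U)=\mathbf 1[U=W]$. For $k\ge1$, expanding (9) writes $\mu$ as a combination, with coefficients in $[-1,1]$, of at most $2^k$ functions of the form
$$\frac{\lambda^h\,p_{j_1}\cdots p_{j_r}}{\prod_{t=1}^{h+r}(c'_t+L)}. \tag{10}$$
Here $c'_t\ge\lambda$, $k\le h\le2k$, $r\le(k-\lambda)_+<h$ and $\sum_tj_t\le k$. There are at most $(k+1)2^k$ possible pairs $(h,\mathbf j)$.

The reciprocal of the denominator is $\int_0^\infty\psi(x)e^{-xL}dx$, where $\psi$ is the convolution of the functions $e^{-c'_tx}$. Hence
$$0\le\psi(x)\le\frac{x^{h+r-1}e^{-\lambda x}}{(h+r-1)!}.$$
With $F_x=e^{-xL}p_{j_1}\cdots p_{j_r}$, the coefficient of (10) at $U$ therefore has modulus at most
$$H_{h,\mathbf j}(U)=\lambda^h\int_0^\infty\frac{x^{h+r-1}e^{-\lambda x}}{(h+r-1)!}\,|\widehat{F_x}(U)|\,dx.$$

Apply lemma 5 and bound the larger of the two powers by their sum. The integrals converge because $r<h$, and they give
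$$\sum_UH_{h,\mathbf j}(U)\le e^{192h}\left[\frac{(2h)^r(h-1)!}{(h+r-1)!}+\frac{(\lambda\sqrt{hN})^r(h-r-1)!}{(h+r-1)!}\right]\le e^{192h}\left[2^r+\Big(\frac{2e\lambda\sqrt N}{h^{3/2}}\Big)^r\right].$$
The last step uses $(h+r-1)!/(h-1)!\ge h^r$ and, for $r\ge1$,
$$(h-1)\cdots(h-r)\ge((h-1)/e)^r\ge(h/2e)^r.$$

Take $H_k=2^k\sum_{h,\mathbf j}H_{h,\mathbf j}$. Since $k\le h\le2k$, this has the stated total. ∎

*Proof of lemma 4.* Fix $y$ and expand (4) as $G(y)=\sum a_\mu\mu$, absorbing the powers of $w_{y_l}$ into the coefficients. There are at most $2^{K+n}$ vectors with $|\mathbf k|=K$. By lemma 2, each contributes monomials of order at most $K$, with total absolute coefficient at most $2^n\delta^K$.

Split each monomial as $\mu=\mu'\mu''$, where $\mu'$ consists of $\lambda$ of its factors of the second kind, or all of them if there are fewer. Lemma 6 applies to $\mu''$, so
$$\sum_\mu|a_\mu\widehat{\mu''}(U)|\le\Psi_\beta(U):=4^n\sum_{K>\lambda}(2\delta)^K\sum_{k\le K}H_k(U). \tag{11}$$
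The right side depends on $T$ and $y$ only through $\beta$.

We next bound $\Gamma=\sum_{\beta,U}\Psi_\beta(U)$. Put $\gamma=8C_0\delta=64C_0n/\lambda$. Since $\log u\le6u^{1/6}$, our choice of $\lambda$ satisfies $\lambda\ge(C/6)\,n\,(N/n)^{1/6}$. For $C\ge384C_0$ it follows that
$$\lambda\ge32n,\qquad\gamma\le(N/n)^{-1/6}<1,\qquad\gamma^\lambda\le e^{-C\Phi/6}.$$
Also $\gamma\lambda\sqrt N=(C_1\Phi)^{3/2}$, where $C_1=(64C_0)^{2/3}$. For $K>\lambda$ and $1\le k\le K$ we therefore have
$$\gamma^K\max\Big(1,\frac{\lambda\sqrt N}{k^{3/2}}\Big)^{(k-\lambda)_+}\le\gamma^\lambda\max\Big(1,\frac{C_1\Phi}{k}\Big)^{3k/2}\le\gamma^\lambda e^{C_1\Phi},$$
using $(u/k)^k\le e^{u/e}$. The final bound also holds for $k=0$.

Since $(K+1)(2\delta C_0)^K\le2^{-K}\gamma^K$, summing over $k$, $K$ and $\beta$ gives
$$\Gamma\le N\,4^n\,e^{(C_1-C/6)\Phi}.$$
Now $n\le\Phi$ and $\log N\le3\Phi$, so a large absolute $C$ makes $\Gamma\le2^{-n-1}$.

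Choose $(\beta^*,U)$ with probability $\Psi_{\beta^*}(U)/\Gamma$. Return zero unless $\beta^*=\beta$ and $A\subseteq U$. If both hold, select a term with probability $|a_\mu\widehat{\mu''}(U)|/\Psi_\beta(U)$, as (11) permits, and return zero if none is selected. Otherwise estimate $\mu'$ with at most $\lambda$ draws and return
$$\tilde G(y)=\Gamma\,\operatorname{sign}\big(a_\mu\widehat{\mu''}(U)\big)\,\tilde\mu'.$$
This has modulus at most $\Gamma$, and its mean is
$$\sum_\mu a_\mu\,\mu'(A)\sum_U\widehat{\mu''}(U)\mathbf 1[A\subseteq U]=G(y).\qquad∎$$

## D Proof of Theorem 3

We first show that small memories produce probabilities of small norm. We then find a complex zero of the normalizing polynomial, and use it to show that (1) has large norm.

**Lemma 7.** *Let $F(T)$ be the probability that a read returns a specified set. For a set reservoir with $m$ slots,*
$$\|F\|\le\sum_{j\le m}2^j\binom Nj.$$
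*The same holds for an $s$-bit set memory with $m=69s$.*

*Proof.* Where a read is undefined, let it return nothing. By convexity of the norm we may fix the seed, so that $F$ is a $[0,1]$-valued function of the contents. Condition 2 gives
$$M(T)=M(T')\ \Longrightarrow\ M(T\cup E)=M(T'\cup E)\quad\text{for all }E. \tag{12}$$
Taking $E=T'$ shows that each nonempty class $\{T:M(T)=X\}$ is closed under unions. Let $U$ be its largest member.

We claim that $M(X)=X$. Suppose $X_1,X_2\subseteq X$ have equal contents and $i\in X_1\setminus X_2$. Then (12) with $E=U\setminus\{i\}$ gives $X=M(U\setminus\{i\})$, which contradicts $i\in X$. So $M$ is injective on the subsets of $X$. It also maps each set to one of its subsets, so by induction on size it is the identity there.

For $X\subseteq T\subseteq U$, (12) now gives $M(T)=M(X\cup T)=M(U\cup T)=X$. The class is thus the interval $\{T:X\subseteq T\subseteq U\}$, whose indicator has norm at most $2^{|X|}$. Summing over $X$ proves the first claim.

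For the second claim, (12) holds for $\sigma$, so each class again has a largest member. The map sending $T$ to the largest member of its class is monotone, by (12). These largest members are therefore closed under intersection.

Gilmer (2022) proves that in any finite union-closed family containing a nonempty set, some element belongs to at least $1\%$ of the sets. Apply this to the complements of the largest members. If $\sigma$ is not constant, we obtain a state $i$ such that sets containing $i$ attain at most $99\%$ of the values of $\sigma$.

Query whether $i\in T$ and recurse on the two restrictions, both of which satisfy (12). This gives a decision tree for $\sigma$ with at most $69s$ positive answers on each path. A leaf is determined by its set of positive answers. If that set has size $j$, the indicator of the leaf has norm at most $2^j$. Summing over leaves completes the proof. ∎

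Let $\mathcal Z_j(z_1,z_2)$ be the coefficient of $t^j$ in $(1+t)^{z_1}(1+\omega t)^{z_2}$. It is a polynomial of total degree $j$.

**Lemma 8.** *For $n\ge2$ and real $\kappa\ge n$, the polynomial $\mathcal Z_n$ has a zero with $\operatorname{Re}z_1=\operatorname{Re}z_2=\kappa$ and $|z_1|,|z_2|\le C_\omega\kappa^2/n$.*

*Proof.* Use the coordinates $x=z_1+\omega z_2$ and $\nu=z_1+z_2$. The generating function $g(t)$ satisfies $(1+t)(1+\omega t)g'=(x+\omega\nu t)g$. So $\chi_j=j!\mathcal Z_j$ obeys the Krawtchouk recurrence
$$\chi_{j+1}=\big(x-(1+\omega)j\big)\chi_j-\omega j(j-1-\nu)\chi_{j-1}.$$
For fixed $\nu$, the zeros in $x$ of $\chi_n$ are therefore the eigenvalues of a complex symmetric tridiagonal matrix $J$. Its diagonal entries are $(1+\omega)j$ for $0\le j<n$. Its off-diagonal entries have squares $\omega j(j-1-\nu)$ for $1\le j<n$.

Put $\nu=2\kappa-\mathrm iY$, where $0\le Y\le Y_1:=576\kappa^2/(\omega n)$. Write the eigenvalues as $\xi_j+\mathrm i\eta_j$, and let $\xi^*=\max_j\xi_j$. The diagonal is real, so each $|\eta_j|$ is at most the operator norm of the off-diagonal part. Thus
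$$|\eta_j|\le2\sqrt{\omega n(2\kappa+Y)}\le\sqrt{8\omega nY_1}\le68\kappa.$$

At $Y=0$ the off-diagonal part is skew-Hermitian, so $\xi^*\le(1+\omega)(n-1)<(1+\omega)\kappa$.

At $Y=Y_1$ we use traces. Since $\operatorname{tr}J$ is real and nonnegative, $\sum\eta_j=0$ and $\sum\xi_j\ge0$. Hence
$$576(n-1)\kappa^2=\operatorname{Im}\operatorname{tr}J^2=2\sum_j(\xi_j-\xi^*)\eta_j\le136\,\kappa\,n\,\xi^*.$$
Since $n\ge2$, this gives $\xi^*>2\kappa>(1+\omega)\kappa$.

By continuity of the roots, some $Y\in[0,Y_1]$ has a zero with $\operatorname{Re}x=(1+\omega)\kappa$. Then $z_1=(x-\omega\nu)/(1-\omega)$ and $z_2=(\nu-x)/(1-\omega)$ both have real part $\kappa$. The bound on their size follows from $|x|\le70\kappa$, $|\nu|\le2\kappa+Y_1$ and $\kappa\ge n$. ∎

*Proof of theorem 3.* An exact set reservoir has $m\ge n$. An exact $s$-bit memory has $s\ge n$, because it must distinguish the $\binom Nn\ge2^n$ sets of size $n$. This proves the theorem when $N/n$ is bounded in terms of $\omega$, so we may assume that $N/n$ is large. For a bit memory put $m=69s$.

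Let $N'=\lfloor N/4\rfloor$, so that $n\le N'/4$. Choose disjoint sets $S_0,V_1,V_2$ of sizes $n,N',N'$, with weight $1$ on $S_0\cup V_1$ and weight $\omega$ on $V_2$. For $A\subseteq V_1\cup V_2$ write $a_i=|A\cap V_i|$, and set
$$Z(A)=e_n(S_0\cup A)=\mathcal Z_n(n+a_1,a_2),\qquad F(A)=P_{S_0\cup A}(S_0)=1/Z(A).$$
Expanding $e_n$ gives $\|Z\|\le2^n\binom Nn$. Together with lemma 7 and $m\ge n$, this yields
$$\|Z\|\,\|F\|\le(2eN/n)^{2m}. \tag{13}$$

Take $\kappa=\epsilon_\omega\Phi$ with $\epsilon_\omega>0$ small. Since $N/n$ is large, $\kappa\ge2n$. We have $\kappa^4/n^2=\epsilon_\omega^3\kappa N$. Lemma 8, after subtracting $n$ from its first coordinate, therefore gives a point $z$ with
$$\mathcal Z_n(n+z_1,z_2)=0,\qquad\operatorname{Re}z_i\ge\kappa/2,\qquad|z_i|^2\le\kappa N'/4. \tag{14}$$

For $0\le u\le N'$ define
$$E_u(a)=\prod_{j=u+1}^{N'}(1-a/j).$$
For an integer $0\le a\le N'$, this is the probability that a uniform $u$-subset of an $N'$-set contains a given $a$-set. Thus $E_{u,v}(A)=E_u(a_1)E_v(a_2)$ is the average of $\mathbf 1[A\subseteq U]$ over the sets $U$ with $u$ states in $V_1$ and $v$ in $V_2$. By uniqueness of the Möbius expansion, each function of $(a_1,a_2)$ has a unique expansion $\sum b_{u,v}E_{u,v}$, and its norm is $\sum|b_{u,v}|$.

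For $u\ge1$ we have the polynomial identity
$$aE_u(a)=u\big(E_u(a)-E_{u-1}(a)\big), \tag{15}$$
and $aE_0(a)=0$ for $a=0,\dots,N'$. So multiplication by $Z$ never raises an index, and it lowers each index by at most $n$.

Define a linear functional on these functions by
$$\Lambda(E_{u,v})=\begin{cases}E_u(z_1)E_v(z_2)&\text{if }u,v\ge N'/2,\\0&\text{otherwise.}\end{cases}$$
Then $\Lambda(1)=\Lambda(E_{N',N'})=1$. For $N'/2\le j\le N'$, (14) gives
$$|1-z_i/j|^2\le1-\frac\kappa j+\frac{\kappa N'}{4j^2}\le1-\frac{\kappa}{2j}\le e^{-\kappa/(2N')}.$$
It follows that
$$|\Lambda(E_{u,v})|\le e^{-\kappa/16}\qquad\text{whenever }\min(u,v)<3N'/4. \tag{16}$$

Now consider $\Lambda(ZE_{u,v})$. If $u,v\ge3N'/4$, the expansion of $ZE_{u,v}$ uses only the identity (15) and has all indices at least $N'/2$. On this expansion $\Lambda$ is evaluation at $z$, so the result is zero by (14).

Otherwise every term of the expansion satisfies (16). Since $\|ZE_{u,v}\|\le\|Z\|$, the result has modulus at most $e^{-\kappa/16}\|Z\|$.

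Expanding $F$ in the functions $E_{u,v}$, we conclude that
$$1=|\Lambda(ZF)|\le e^{-\kappa/16}\|Z\|\,\|F\|.$$
With (13) this gives
$$m\ge\frac{\epsilon_\omega\Phi}{32\log(2eN/n)},$$
which proves both claims of the theorem. ∎
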